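\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm(\alph*)},itemsep=2pt}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\xs}{x^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
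\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\hard}{hard}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Adaptive Dimension Reduction for Overlapping Group Sparsity\\ without False Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sieving methods solve a sparse optimization problem through restricted problems on a growing working set. For the overlapping group LASSO, the AdaDROPS scheme of Bai, Poon and Liang is known to converge, but its working set comes with no size guarantee. We show that it can absorb all groups but one, even when the design is the identity and a single group is active.
We then introduce a certificate that measures the cost of deleting a group, and build from it a scheme that selects active groups only. Under a restricted curvature condition with known constants and condition number $\kappa$, the scheme ends with the exact support and the exact solution after $O(\sigma\sqrt{\kappa}\log 2\kappa)$ evaluations of the full gradient, where $\sigma$ is at most the number of active groups. The bound holds for arbitrary overlaps and weights, requires no nondegeneracy, and involves neither the dimension nor the size of the nonzero entries. It persists under inexact computation, and its linear dependence on $\sigma$ is optimal for deterministic schemes.
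\end{abstract}

\section{Introduction}

When the solution of a large optimization problem is sparse, one would like to do nearly all of the work on its support. This paper studies how far that is possible when the sparsity comes from overlapping groups. The problem is
\begin{equation}\label{eq:main}
\min_{x\in\RR^n}\Big\{\Phi(x):=\frac{1}{2\lambda}\norm{Ax-y}^2+R(x)\Big\},
\qquad R(x)=\sum_{t=1}^{\Nn}w_t\norm{x_{G_t}},
\end{equation}
where $A\in\RR^{m\times n}$, $y\in\RR^m$, $\lambda>0$, $w_t>0$, and the groups $G_1,\dots,G_\Nn$ cover $\{1,\dots,n\}$ with arbitrary overlaps. A group is \emph{active} if the solution does not vanish on it.

Bai, Poon and Liang \cite{BPL} proposed the scheme AdaDROPS for \eqref{eq:main}. It runs a solver on a working set of groups and enlarges that set whenever a dual certificate is violated. Their main result \cite[Proposition 4.7]{BPL} is that the scheme converges to a solution. Two quantities govern its cost: the dimension of the restricted problems, and the number of \emph{passes}, by which we mean evaluations of the full gradient at $O(mn)$ operations each. The convergence result bounds neither. Our goal is a scheme for which the first is as small as it can be and the second is bounded independently of the accuracy.

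\subsection{Dimension reduction techniques}

\paragraph{Screening.}
Safe rules discard variables that provably vanish at the solution; see \cite{Ndiaye}, and \cite{LeeXing} for overlapping groups. They start from the full problem. For separable penalties and strongly convex objectives there are also tests proving that a variable is nonzero \cite{Shibagaki}.

\paragraph{Adaptive sieving.}
Sieving and active set methods \cite{YLST,Jenatton,BPL} start from a small problem and add variables that violate an optimality condition. A violation shows that some variable is missing, but the violating variable itself may be zero at the solution.

\paragraph{Size guarantees.}
Bounds on the number of variables in use are known for orthogonal matching pursuit \cite{Zhang,WangShim}, for a working set method with the $\ell_1$-norm \cite{ChengWong}, and for homotopy methods with decomposable norms \cite{XiaoZhang,Eghbali}. These bounds allow false selections and do not cover general overlaps.

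\subsection{Contributions}

Let $\Ii^\star$ be the set of active groups, and let $\sigma$ be the smaller of $|\Ii^\star|$ and the number of nonzero entries of the solution.
\begin{enumerate}[label=\arabic*.]
\item We define the \emph{deletion certificate} (Definition~\ref{def:cert}). At the solution it is positive exactly on the active groups. Unlike the norm of a block, it controls the error caused by leaving that block out (Proposition~\ref{prop:restricted}), and it can be estimated from an approximate solution with an error proportional to that of the approximation (Proposition~\ref{prop:estimate}).

\item We give a sieving scheme whose working set never leaves $\Ii^\star$ and which solves \eqref{eq:main} exactly in $O(\sigma\sqrt\kappa\log2\kappa)$ passes (Theorem~\ref{thm:main}). The hypothesis is a restricted curvature condition that allows $m\ll n$. For Gaussian designs with the usual number of rows, $O(\sigma)$ passes suffice, uniformly over all groups, weights and data (Corollary~\ref{cor:gauss}).

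\item We show that both options of AdaDROPS can select $\Nn-1$ groups when $\kappa=\sigma=1$ (Example~\ref{ex:cascade}), and that every deterministic scheme which leaves at least $\sigma$ groups unselected needs $\sigma-1$ passes in the worst case (Proposition~\ref{prop:lower}).
\end{enumerate}
The stronger conclusion has a price. The scheme takes the curvature constants as input, evaluates some gradients at points outside the working subspace, and uses the proximal operator of $R$, which does not involve $A$ but has no closed form. The paper is theoretical, and the numerical constants have not been optimized.

\paragraph{Paper organization.}
Section~\ref{sec:background} fixes notation and the hypothesis. Section~\ref{sec:cert} develops the certificate, and Section~\ref{sec:scheme} contains the scheme and the main theorem. Section~\ref{sec:app} verifies the hypothesis for several classes of problems, and Section~\ref{sec:conclusion} concludes. Two auxiliary proofs and the lower bound are in the appendices.

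\section{Mathematical background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, and $\norm{\cdot}$ is the Euclidean norm. For $E\subseteq[n]$, the projection $P_E$ sets the entries outside $E$ to zero. Absolute values, inequalities, minima $\wedge$ and maxima $\vee$ of vectors are taken entrywise. Soft thresholding is $\soft_\tau(b)_j=\sign(b_j)(|b_j|-\tau)_+$. Hard thresholding $\hard_s$ keeps $s$ entries of largest modulus, with a fixed rule for ties. It gives a best $s$-sparse approximation, so
\begin{equation}\label{eq:hard}
\norm{\hard_s(v)-x}\le2\norm{v-x}\qquad\text{whenever }|\supp(x)|\le s .
\end{equation}
For convex $\psi$, the point $\prox_\psi(b)$ minimizes $\psi(z)+\frac12\norm{z-b}^2$.

A working set $\Ii\subseteq[\Nn]$ frees the coordinates $\Ee(\Ii)=[n]\setminus\bigcup_{t\notin\Ii}G_t$. As in \cite{BPL}, its \emph{restricted problem} is
\begin{equation}\label{eq:restricted}
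\min\{\Phi(x):\ \supp(x)\subseteq\Ee(\Ii)\}.
\end{equation}
Fix a solution $\xs$ of \eqref{eq:main}, and put $S=\supp(\xs)$, $\Ii^\star=\{t:\xs_{G_t}\ne0\}$ and $\Ee^\star=\Ee(\Ii^\star)$. The set $\Ee^\star\supseteq S$ is the extended support of \cite{BPL}. Let
\[
Q=\tfrac1\lambda A^\top A,\qquad \norm{h}_Q^2=\ip{h}{Qh},\qquad
\beta(x)=-\tfrac1\lambda A^\top(Ax-y),\qquad \beta^\star=\beta(\xs).
\]
A pass is one evaluation of $\beta$. Optimality means $\beta^\star\in\partial R(\xs)$, or equivalently, for any $\gamma>0$,
\begin{equation}\label{eq:fixed}
\xs=\prox_{\gamma R}(\xs+\gamma\beta^\star).
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:gap}
\Phi(x)-\Phi(\xs)=\tfrac12\norm{x-\xs}_Q^2+D(x),\qquad
D(x):=R(x)-R(\xs)-\ip{\beta^\star}{x-\xs}\ge0 .
\end{equation}

Our hypothesis is a form of restricted smoothness and restricted strong convexity \cite{ANW}. It involves a tolerance $\eps\ge0$; exact computation corresponds to $\eps=0$.

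\begin{assumption}\label{ass}
The numbers $0<\mu\le M$, $\nu\ge0$ and $s\in[n]$ satisfy $|\Ee^\star|\le s$ and $\nu s\le\mu/2500$. For some $\varrho>3\eps+\max\{\norm{x-\xs}:\Phi(x)\le\Phi(0)\}$,
\begin{align}
\norm{h}_Q^2&\le M\norm{h}^2+\nu\norm{h}_1^2&&\text{for all }h,\label{eq:upper}\\
2\big(\Phi(\xs+h)-\Phi(\xs)\big)&\ge\mu\norm{h}^2-\nu\norm{h}_1^2&&\text{for }\eps\le\norm{h}\le\varrho .\label{eq:lower}
\end{align}
\end{assumption}

Throughout, $\kappa=M/\mu$ and $\gamma=1/(2M)$. If $A$ is injective, one may take $\nu=0$, $s=n$, and the extreme eigenvalues of $Q$ for $\mu$ and $M$. Section~\ref{sec:app} treats $m<n$.

\section{Certificates for overlapping group LASSO}\label{sec:cert}

We first show by example what goes wrong with existing tests. We then record the order structure of $R$ and use it to study a new certificate.

\subsection{Two obstructions}

For $t\notin\Ii$, Option I of AdaDROPS selects $t$ if $\norm{\beta(x)_{G_t}}\ge w_t$. Option II selects $t$ if $\norm{u_t}\ge1$, where the OGN certificate $u_t\in\RR^{G_t}$ has entries
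\[
u_{t,j}=w_t\,\beta(x)_j\Big/\sum_{t'\notin\Ii:\ j\in G_{t'}}w_{t'}^2 .
\]
Selecting a group removes it from these denominators, so one false selection can cause the next.

\begin{example}[A cascade of false selections]\label{ex:cascade}
Let $A=\Id$, $\lambda=1$, $w_t=1$ and $y=(2,0.9,\dots,0.9)$. Take $G_t=\{t,t+1\}$ for $t<n$ and $G_n=\{n\}$. The solution is $\xs=(1,0,\dots,0)$, since $y-\xs$ is the sum of the subgradients $(1,0)$ on $G_1$, $(0.9,0)$ on $G_t$ for $1<t<n$, and $0.9$ on $G_n$. Thus $\Ii^\star=\Ee^\star=\{1\}$.

Suppose that the smallest index $t$ outside the working set satisfies $t<n$. The iterate vanishes on $G_t$, so $\beta(x)_{G_t}=y_{G_t}$. Coordinate $t$ lies in one excluded group and coordinate $t+1$ in at most two. Hence
\[
\norm{\beta(x)_{G_t}}^2\ge\norm{u_t}^2\ge0.9^2+0.45^2>1 .
\]
With either option, any solver and any initial set, AdaDROPS therefore ends with at least $n-1$ groups and a restricted problem of dimension at least $n-1$.
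\end{example}

A natural remedy is to compute $v$ with $\norm{v-\xs}\le r$ and to select $t$ only if $\norm{v_{G_t}}>r$. This test is safe. With overlaps, however, an indispensable block can be far smaller than the error caused by its absence.

\begin{example}[A small block with a large effect]\label{ex:small}
Let $A=\Id$, $\lambda=w_1=w_2=1$, $G_1=\{1,2\}$, $G_2=\{2\}$ and $y=(1,1+\eta)$ with $\eta>0$. Then $\xs=(1-(1+\eta^2)^{-1/2})\,(1,\eta)$. The restricted solution for $\Ii=\{1\}$ is $0$, so its error is $\norm{\xs}$. The missing block satisfies $\norm{\xs_{G_2}}\le\eta\norm{\xs}$. To detect it by its norm, the error must first be reduced by a factor of order $1/\eta$, which is unbounded.
\end{example}

\subsection{Overlapping group norm}

Write $\Pp=\prox_{\gamma R}$. The point $\Pp(b)$ minimizes the $1$-strongly convex function
\[
\varphi_b(z)=\tfrac12\norm{z}^2-\ip{b}{z}+\gamma R(z).
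\]
In place of separability we use the submodularity of $R$ on the nonnegative orthant. Part (c) below is an instance of Topkis' monotonicity principle \cite{Topkis}. The proof is in Appendix~\ref{app:prox}.

\begin{lemma}\label{lem:prox}
The map $\Pp$ commutes with sign changes of coordinates, and the following hold.
\begin{enumerate}
\item $\Pp(b)_j$ lies between $0$ and $b_j$. For $E\subseteq[n]$, the minimum of $\varphi_b$ over vectors supported in $E$ is attained at $\Pp(P_Eb)$ and equals $-\frac12\norm{\Pp(P_Eb)}^2$.
\item $\varphi_b(z\wedge z')+\varphi_b(z\vee z')\le\varphi_b(z)+\varphi_b(z')$ for all $z,z'\ge0$.
\item If $|b|\le|b'|$, then $|\Pp(b)|\le|\Pp(b')|$.
\end{enumerate}
\end{lemma}

\subsection{The deletion certificate}

\begin{definition}[Deletion certificate]\label{def:cert}
For $B\subseteq[n]$ and $b\in\RR^n$, let
\[
d_B(b)=\big(\norm{\Pp(b)}^2-\norm{\Pp(P_{B^c}b)}^2\big)^{1/2}.
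\]
With $b^\star=\xs+\gamma\beta^\star$, we write $d^\star_B=d_B(b^\star)$.
\end{definition}

By Lemma~\ref{lem:prox}(a), the certificate measures the cost of forcing the entries in $B$ to zero:
\begin{equation}\label{eq:cost}
\tfrac12d_B(b)^2=\min_{z_B=0}\varphi_b(z)-\min_z\varphi_b(z).
\end{equation}
If the groups are disjoint, then $d^\star_{G_t}=\norm{\xs_{G_t}}$. The next proposition shows that the main properties of the block norm survive for arbitrary overlaps.

\begin{proposition}\label{prop:basic}
For all $B,B'\subseteq[n]$ and $b,b'\in\RR^n$:
\begin{enumerate}
\item $\norm{\Pp(b)-\Pp(P_{B^c}b)}\le d_B(b)$. Moreover $d_B^\star\ge\norm{\xs_B}$, and $d^\star_B=0$ if and only if $\xs_B=0$.
\item $|d_B(b)-d_B(b')|\le\norm{b-b'}$.
\item $d_B(b)^2\le d_{B\cup B'}(b)^2\le d_B(b)^2+d_{B'}(b)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $z=\Pp(b)$, $\zeta=\Pp(P_{B^c}b)$ and $d=d_B(b)$.

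(a) Strong convexity gives $\frac12\norm{\zeta-z}^2\le\varphi_b(\zeta)-\varphi_b(z)=\frac12d^2$. Since $\zeta_B=0$, it follows that $d\ge\norm{z_B}$. If $z_B=0$, then $d=0$ by \eqref{eq:cost}. For $b=b^\star$ we have $z=\xs$ by \eqref{eq:fixed}.

(b) Let $z'=\Pp(b')$ and $e=b'-b$. Using \eqref{eq:cost}, strong convexity and (a),
\begin{align*}
\tfrac12d_B(b')^2&\le\varphi_{b'}(\zeta)-\varphi_{b'}(z')=\varphi_b(\zeta)-\varphi_b(z')+\ip{e}{z'-\zeta}\\
&\le\tfrac12d^2-\tfrac12\norm{z'-z}^2+\norm{e}\big(\norm{z'-z}+d\big)\le\tfrac12(d+\norm{e})^2 .
\end{align*}
Exchanging $b$ and $b'$ gives the other inequality.

(c) The first inequality follows from \eqref{eq:cost}. For the second, we may assume $b\ge0$ by sign symmetry. Then $\zeta$ and $\zeta'=\Pp(P_{(B')^c}b)$ are nonnegative, so $\zeta\wedge\zeta'$ vanishes on $B\cup B'$. By Lemma~\ref{lem:prox}(b) and $\varphi_b(\zeta\vee\zeta')\ge\varphi_b(z)$,
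\[
\varphi_b(\zeta\wedge\zeta')-\varphi_b(z)\le\big(\varphi_b(\zeta)-\varphi_b(z)\big)+\big(\varphi_b(\zeta')-\varphi_b(z)\big).
\]
Now apply \eqref{eq:cost}.
\end{proof}

The certificate also has the property that the block norm lacks in Example~\ref{ex:small}.

\begin{proposition}[Error of a restricted solution]\label{prop:restricted}
Under Assumption~\ref{ass}, let $\Ii\subseteq\Ii^\star$, let $E=\Ee(\Ii)$, and let $x$ solve \eqref{eq:restricted}. Then
\[
\norm{x-\xs}\le2\sqrt\kappa\,d^\star_{E^c}+\eps .
\]
\end{proposition}

\begin{proof}
We may assume $\norm{x-\xs}>\eps$. Since $\Phi(x)\le\Phi(0)$, inequality \eqref{eq:lower} applies to $x-\xs$. Let $z=\Pp(P_Eb^\star)$, which is feasible for \eqref{eq:restricted}. By the definition of $b^\star$,
\[
\tfrac12(d^\star_{E^c})^2=\varphi_{b^\star}(z)-\varphi_{b^\star}(\xs)=\tfrac12\norm{z-\xs}^2+\gamma D(z).
\]
Both $x-\xs$ and $z-\xs$ are supported in $\Ee^\star$, and such vectors satisfy $\norm{h}_1^2\le s\norm{h}^2$. Therefore \eqref{eq:lower}, \eqref{eq:gap} and \eqref{eq:upper} give
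\[
\tfrac{\mu-\nu s}{2}\norm{x-\xs}^2\le\Phi(z)-\Phi(\xs)\le\tfrac{M+\nu s}{2}\norm{z-\xs}^2+D(z)\le M(d^\star_{E^c})^2 .
\]
It remains to use $\mu-\nu s\ge\mu/2$.
\end{proof}

Next we estimate $d_B^\star$ from an approximation $v$ of $\xs$. When $m\ll n$, the error in $\beta(v)$ may be spread over many coordinates and have a large Euclidean norm. Soft thresholding makes the spread part harmless, because decreasing $|b^\star|$ outside $S$ does not change the certificate. For $r\ge0$ define
\begin{equation}\label{eq:bhat}
\hat b(v,r)=\soft_{r/\sqrt s}\big(\bar v+\gamma\beta(\bar v)\big),\qquad\bar v=\hard_s(v).
\end{equation}

\begin{proposition}[Estimation of the certificate]\label{prop:estimate}
Under Assumption~\ref{ass}, if $\norm{v-\xs}\le r/3$, then
\[
|d_B(\hat b(v,r))-d_B^\star|\le\tfrac{10}{3}r\qquad\text{for every }B\subseteq[n].
\]
\end{proposition}

\begin{proof}
Put $\tau=r/\sqrt s$, $u=\bar v-\xs$ and $e=u-\gamma Qu$, so that $\hat b:=\hat b(v,r)=\soft_\tau(b^\star+e)$. The vector $u$ is $2s$-sparse, and $\norm{u}\le2r/3$ by \eqref{eq:hard}. From \eqref{eq:upper} we get $\sqrt\gamma\norm{u}_Q\le\norm{u}$, and also $\sqrt\gamma\norm{h}_Q\le\norm{h}+\norm{h}_1/\sqrt s$ for every $h$. For $h=\soft_\tau(e)$, the Cauchy--Schwarz inequality yields
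\[
\norm{h}^2+\tau\norm{h}_1=\ip{e}{h}\le\norm{u}\big(2\norm{h}+\norm{h}_1/\sqrt s\big).
\]
As $\tau\ge\norm{u}/\sqrt s$, we obtain $\norm{h}\le2\norm{u}\le4r/3$.

Define $b'$ as follows. For $j\in S$ let $b'_j=b^\star_j$, and for $j\notin S$ let $b'_j$ be the point of $[-|b_j^\star|,|b_j^\star|]$ closest to $\hat b_j$. Then $|\hat b_j-b_j'|\le|e_j|+\tau\le|h_j|+2\tau$ on $S$, and $|\hat b_j-b'_j|\le(|e_j|-\tau)_+=|h_j|$ outside $S$. Hence
\[
\norm{\hat b-b'}\le\norm{h}+2\tau\sqrt s\le\tfrac{10}{3}r .
\]
By Proposition~\ref{prop:basic}(b), it suffices to show that $d_B(b')=d_B(b^\star)$. Let $E\subseteq[n]$. Since $|P_Eb'|\le|b^\star|$, Lemma~\ref{lem:prox}(c) shows that $\Pp(P_Eb')$ is supported in $E\cap S$. It therefore minimizes $\varphi_{b'}$ over the vectors supported in $E\cap S$, where $\varphi_{b'}=\varphi_{b^\star}$. Thus $\Pp(P_Eb')=\Pp(P_{E\cap S}b^\star)$. The same argument applies to $b^\star$ in place of $b'$, so $\Pp(P_Eb')=\Pp(P_Eb^\star)$. Taking $E=[n]$ and $E=B^c$ finishes the proof.
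\end{proof}

\section{Adaptive dimension reduction without false selections}\label{sec:scheme}

Propositions~\ref{prop:restricted} and~\ref{prop:estimate} complement each other. Suppose that $\xs$ is known to accuracy $r$. An excluded group whose certificate is much larger than $r$ can be selected safely. If instead the excluded certificates are together much smaller than $r$, one restricted solve improves the accuracy to their level, however small that level is. Passes are thus needed only at the few scales where some certificate lies.

\subsection{Derivation of the scheme}

To cross those scales we need a map that reduces the error by a fixed factor. Given $v$, let $T$ be the set of $s$ indices kept by $\hard_s(v)$, and put
\[
\psi(z)=R(z)+\tfrac{15\nu}{2}\norm{z_{T^c}}_1^2,\qquad
a_i=\tfrac{\gamma(i+1)}{2},\qquad \alpha_i=\sum_{l<i}a_l,\qquad N=\lceil32\sqrt\kappa\,\rceil .
\]
Starting from $z^0=\bar z^0=\hard_s(v)$, perform for $i=0,\dots,N-1$ the accelerated steps \cite{AT,Tseng}
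\begin{equation}\label{eq:apg}
\xi^i=\frac{\alpha_i\bar z^i+a_iz^i}{\alpha_{i+1}},\qquad
z^{i+1}=\prox_{a_i\psi}\big(z^i+a_i\beta(\xi^i)\big),\qquad
\bar z^{i+1}=\frac{\alpha_i\bar z^i+a_iz^{i+1}}{\alpha_{i+1}} .
\end{equation}
Set $\Cc(v)=\bar z^N$. The following lemma is proved in Appendix~\ref{app:contraction}.

\begin{lemma}\label{lem:contraction}
Under Assumption~\ref{ass}, $\norm{\Cc(v)-\xs}\le\frac14\norm{v-\xs}+\eps$ whenever $\norm{v-\xs}\le\varrho$.
\end{lemma}

In particular, the observable displacement $\norm{v-\Cc(v)}$ measures the error of $v$. For $\Jj\subseteq[\Nn]$ write $G(\Jj)=\bigcup_{t\in\Jj}G_t$. The scheme is as follows.

\begin{algorithm}[H]
\caption{Sieving with the deletion certificate}\label{alg}
\smallskip
\textbf{Input:} $\mu,M,\nu,s,\eps$. Set $\Ii^{(0)}=\emptyset$ and $v^{(0)}=0$. For $k=0,1,2,\dots$ perform the following round.
\begin{enumerate}[label=\arabic*.]
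\item \emph{Restricted solve.} Let $x^{(k)}$ solve \eqref{eq:restricted} for $\Ii^{(k)}$, by any solver. Reuse the previous solution if the working set has not changed.
\item \emph{Radius update.} Among $v\in\{x^{(k)},v^{(k)}\}$, choose one that minimizes $\norm{v-\Cc(v)}$. Set
\[
v^{(k+1)}=\Cc(v),\qquad r_k=\norm{v-\Cc(v)}+8\eps,\qquad \hat b=\hat b(v^{(k+1)},r_k).
\]
\item \emph{Support update.} Call $\Jj\subseteq[\Nn]$ \emph{positive} if $d_{G(\Jj)}(\hat b)>5r_k$. Test $[\Nn]\setminus\Ii^{(k)}$. Whenever a tested set is positive and has at least two elements, split it into two halves, as equal as possible, and test both. Obtain $\Ii^{(k+1)}$ by adding to $\Ii^{(k)}$ the positive singletons found.
\item \emph{Stopping test.} If $r_k\le120\eps$, output $v^{(k+1)}$ and $\Ii^{(k+1)}$.
\end{enumerate}
\end{algorithm}

\begin{remark}[Computational overhead]\label{rem:overhead}
By a \emph{proximal evaluation} we mean one application of $\Pp$ or of $\prox_{a\psi}$. Neither involves $A$. The proximal operator of $R$ can be approximated by projected gradient steps on its dual, at $O(\sum_t|G_t|)$ operations per step, with the error bounded through the duality gap \cite{YLY}. If $\nu=0$, then $\psi=R$. Otherwise $\prox_{a\psi}$ reduces to $\prox_{aR}$ and a monotone scalar equation (Lemma~\ref{lem:scalar}). The steps \eqref{eq:apg} are Lipschitz maps, so $\Cc(v)$ can be obtained to any accuracy with $N$ passes. Some computation of this kind is unavoidable: for $A=\Id$ and $\lambda=1$, a scheme without false selections must decide whether $\prox_R(y)=0$ before its first selection.
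\end{remark}

\subsection{Finite termination}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that each restricted solution, each value of $\Cc$ and each certificate in Algorithm~\ref{alg} is computed to within distance $\eps$. Put
\[
\sigma=\min\{|\Ii^\star|,|\supp(\xs)|\},\qquad K=1+\sigma\big(9+\tfrac12\log_2\kappa\big).
\]
\begin{enumerate}
\item Every selected group is active: $\Ii^{(k)}\subseteq\Ii^\star$ for all $k$. Hence at most $|\Ii^\star|$ restricted problems with a nonempty working set are solved, each of dimension at most $|\Ee^\star|$.
\item The algorithm stops after at most $K$ rounds. It uses at most $(2N+1)K$ passes and at most $(2N+2)K+14|\Ii^\star|\lceil\log_2\Nn\rceil$ proximal evaluations, where $N=\lceil32\sqrt\kappa\,\rceil$.
\item The output point is within $40\eps$ of $\xs$. If $\eps=0$, the output is exactly $\xs$ and $\Ii^\star$.
\end{enumerate}
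\end{theorem}

\begin{proof}
All iterates and certificates below are the computed ones.

\emph{Step 1: the radii.} Let $\delta=\norm{v-\xs}\le\varrho$, and let $v'$ be the computed value of $\Cc(v)$. Lemma~\ref{lem:contraction} gives $\norm{v'-\xs}\le\delta/4+2\eps$. Consequently
\[
\tfrac34\delta-2\eps\le\norm{v-v'}\le\tfrac54\delta+2\eps,\qquad
\norm{v'-\xs}\le\tfrac13\big(\norm{v-v'}+8\eps\big).
\]
By the choice of $\varrho$, the points $v^{(0)}$ and $x^{(k)}$ lie within $\varrho$ of $\xs$. So does every $v^{(k)}$, by induction, since $\varrho/4+2\eps\le\varrho$. Hence in every round
\begin{equation}\label{eq:radius}
\norm{v^{(k+1)}-\xs}\le\tfrac13r_k,\qquad
r_k\le\tfrac54\min\big\{\norm{x^{(k)}-\xs},\norm{v^{(k)}-\xs}\big\}+10\eps .
\end{equation}
If the algorithm does not stop in round $k$, then $r_k>120\eps$, and so
\begin{equation}\label{eq:halving}
r_{k+1}\le\tfrac5{12}r_k+10\eps\le\tfrac12r_k .
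\end{equation}

\emph{Step 2: the tests.} By \eqref{eq:radius}, Proposition~\ref{prop:estimate} and $\eps\le r_k/8$, each certificate computed in round $k$ is within $4r_k$ of its value at $b^\star$. For every tested set $\Jj$, therefore,
\begin{equation}\label{eq:test}
d^\star_{G(\Jj)}>9r_k\quad\Longrightarrow\quad\Jj\text{ is positive}\quad\Longrightarrow\quad d^\star_{G(\Jj)}>r_k .
\end{equation}
Write $d_t=d^\star_{G_t}$. A positive singleton $\{t\}$ has $d_t>0$, so $t$ is active by Proposition~\ref{prop:basic}(a). This proves (a). If $d_t>9r_k$, then every tested set containing $t$ is positive, by \eqref{eq:test} and Proposition~\ref{prop:basic}(c). Thus
\begin{equation}\label{eq:found}
d_t>9r_k\quad\Longrightarrow\quad t\in\Ii^{(k+1)} .
\end{equation}

\emph{Step 3: a bound for each active group.} We claim that for $t\in\Ii^\star$ and $c\ge1$,
\begin{equation}\label{eq:sum}
\sum_{k:\ t\notin\Ii^{(k)}}\min\Big\{1,\frac{c^2d_t^2}{r_k^2}\Big\}\le\frac{10}{3}+\log_2(9c),
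\end{equation}
where the sum runs over executed rounds and a term with $r_k=0$ is read as $1$. By \eqref{eq:halving}, the terms with $r_k>cd_t$ grow by a factor of at least $4$ from one round to the next, so they add up to at most $4/3$. Also by \eqref{eq:halving}, at most $1+\log_2(9c)$ rounds have $d_t/9\le r_k\le cd_t$. By \eqref{eq:found}, at most one term has $r_k<d_t/9$. This proves \eqref{eq:sum}.

\emph{Step 4: the number of rounds.} Suppose that the algorithm does not stop in round $k$, and let $B=\Ee(\Ii^{(k)})^c=\bigcup_{t\notin\Ii^{(k)}}G_t$. By (a), Proposition~\ref{prop:restricted} applies and gives $\norm{x^{(k)}-\xs}\le2\sqrt\kappa\,d_B^\star+2\eps$. Then \eqref{eq:radius} and $r_k>120\eps$ yield
\[
r_k\le\tfrac52\sqrt\kappa\,d^\star_B+\tfrac{25}{2}\eps\le\tfrac52\sqrt\kappa\,d^\star_B+\tfrac16r_k ,
\]
that is, $r_k\le3\sqrt\kappa\,d^\star_B$. By Proposition~\ref{prop:basic}(a,c), $(d^\star_B)^2\le\sum_{t\in\Ii^\star\setminus\Ii^{(k)}}d_t^2$. Hence
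\[
1\le\sum_{t\in\Ii^\star\setminus\Ii^{(k)}}\min\Big\{1,\frac{9\kappa d_t^2}{r_k^2}\Big\}.
\]
Sum over all such rounds and apply \eqref{eq:sum} with $c=3\sqrt\kappa$. Since $\frac{10}{3}+\log_227<9$, there are at most $|\Ii^\star|(9+\frac12\log_2\kappa)$ of them.

The same count works with coordinates in place of groups. Indeed, $(d^\star_B)^2\le\sum_{j\in S\cap B}(d^\star_{\{j\}})^2$. If $d^\star_{\{j\}}>9r_k$, then \eqref{eq:found} applies to every group containing $j$, so $j\in\Ee(\Ii^{(k+1)})$. Thus \eqref{eq:sum} holds for $j\in S$, with $d^\star_{\{j\}}$ in place of $d_t$ and the sum taken over rounds with $j\notin\Ee(\Ii^{(k)})$. This replaces $|\Ii^\star|$ by $|S|$. Including the last round, there are at most $K$ rounds.

\emph{Step 5: the work.} A round evaluates $\Cc$ twice and $\hat b$ once, which takes $2N+1$ passes. It uses $2N$ proximal evaluations for $\Cc$, one for $\Pp(\hat b)$, and one for each tested set. The sets tested at a given depth of the splitting are disjoint. By \eqref{eq:test} and Proposition~\ref{prop:basic}(a,c), each positive set $\Jj$ satisfies $\sum_{t\in\Jj\cap\Ii^\star}\min\{1,d_t^2/r_k^2\}\ge1$. By \eqref{eq:sum} with $c=1$, the whole run therefore has at most $7|\Ii^\star|$ positive sets at each depth. Splitting occurs at no more than $\lceil\log_2\Nn\rceil$ depths, and each split causes two tests. Adding the first test of each round proves (b).

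Finally, $r_k\le120\eps$ in the last round, so \eqref{eq:radius} bounds the error of the output by $40\eps$. If $\eps=0$, then $r_k=0$, and \eqref{eq:found} gives $\Ii^\star\subseteq\Ii^{(k+1)}$. Together with (a), this proves (c).
\end{proof}

\begin{remark}[Linear rate]
By \eqref{eq:radius} and \eqref{eq:halving}, $\norm{v^{(k+1)}-\xs}\le2^{-k}r_0/3$. So the scheme also has the accelerated linear rate at all times before it stops.
\end{remark}

\begin{remark}[Arbitrary problems]
Let $\eps=0$. If Assumption~\ref{ass} is in doubt, allow at most $1+\Nn(9+\frac12\log_2\kappa)$ rounds and check the last point with the optimality condition \eqref{eq:fixed}. If the check fails, continue with AdaDROPS from the current working set. With a convergent solver, AdaDROPS converges to a solution from any initial set \cite[Proposition 4.7]{BPL}. The combined method thus keeps that guarantee for every problem, and satisfies Theorem~\ref{thm:main}, apart from the cost of the one check, whenever the assumption holds.
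\end{remark}

\subsection{Related work}

\paragraph{AdaDROPS \cite{BPL}.}
The restricted problems and the growing working sets are taken from that paper. Its certificates are cheaper, since they have closed forms. They serve to show that groups may be left out, and a group is selected when this fails. The deletion certificate selects a group only after proving it active.

\paragraph{Support identification \cite{DaiRobinson,MWP}.}
Dai and Robinson prove that an inexact proximal gradient method identifies the support of the overlapping group LASSO. They assume nondegeneracy, and the number of iterations depends on margins at the solution. No such margin enters Theorem~\ref{thm:main}. Working sets contained in the true support were obtained in \cite{MWP} for quadratic problems on the orthant whose Hessian is an $M$-matrix. Here $A^\top A$ has no sign structure, and the order structure comes from $R$ alone.

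\paragraph{Scaling algorithms \cite{Tardos,Vegh}.}
Computing just enough accuracy to fix one more variable is Tardos' approach to strongly polynomial algorithms. For separable convex flow problems, V\'egh combines scaling phases with exact solves on the arcs revealed so far, in order to skip idle scales. Algorithm~\ref{alg} follows this pattern. Example~\ref{ex:small} shows that the size of a variable cannot serve as the criterion when groups overlap; the new ingredient is its replacement in Section~\ref{sec:cert}. The map $\Cc$ adapts the idea of restarting with an $\ell_1$ term from multistage methods such as \cite{ANW2}.

\section{Applications}\label{sec:app}

We now verify Assumption~\ref{ass} without injectivity of $A$. In the first two cases below, $\mu$ depends on the problem. In the third, $\kappa$ depends on $A$ alone.

\begin{proposition}\label{prop:cases}
Assumption~\ref{ass} holds in each of the following cases.
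\begin{enumerate}
\item The solution is unique and $\eps>0$. Here $\nu=0$, $s=n$, $M>0$ is any upper bound on $\norm{Q}$, and $\mu$ is small enough.
\item The columns of $A$ indexed by $\Ee^\star$ are independent, and $\beta^\star=\sum_tw_tu_t$ with $u_t$ supported in $G_t$, $\norm{u_t}\le1$ for all $t$, and $\norm{u_t}<1$ for $t\notin\Ii^\star$. Here $\eps\ge0$ is arbitrary and the constants are as in {\rm(a)}.
\item For some $s\in[n]$ with $s\ge|\Ee^\star|$ and some integer $q\ge\max\{2,\,1+2500(\kappa-1)s\}$, all $q$-sparse vectors satisfy $\mu\norm{h}^2\le\norm{h}_Q^2\le M\norm{h}^2$. Here $\eps\ge0$ is arbitrary and $\nu=(M-\mu)/(q-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $(\Phi(\xs+h)-\Phi(\xs))/\norm{h}^2$ is continuous and positive on the compact set $\eps\le\norm{h}\le\varrho$.

(b) Let $h'$ be the part of $h$ outside $\Ee^\star$. Since $R$ is a norm, $R(\xs)=\ip{\beta^\star}{\xs}$, so $D(x)=\sum_tw_t(\norm{x_{G_t}}-\ip{u_t}{x})$. All terms are nonnegative, and the inactive groups cover the complement of $\Ee^\star$. Thus $D(\xs+h)\ge c\norm{h'}\ge c\norm{h'}^2/\varrho$ for $\norm{h}\le\varrho$, with some $c>0$. Independence of the columns gives $\norm{h}\le C(\norm{h}_Q+\norm{h'})$ for some $C$. Now \eqref{eq:lower} follows from \eqref{eq:gap}.

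(c) We use Maurey's sampling argument, as in Oliveira's transfer principle \cite{Oliveira}. Let $W$ be $Q-\mu\Id$ or $M\Id-Q$. Its quadratic form is nonnegative on $q$-sparse vectors, and its diagonal entries are at most $M-\mu$. Given $h\ne0$, let $z$ be the mean of $q$ independent vectors, each equal to $\norm{h}_1\sign(h_j)$ times the $j$th basis vector with probability $|h_j|/\norm{h}_1$. Then
\[
0\le\mathbb{E}\ip{z}{Wz}\le\big(1-\tfrac1q\big)\ip{h}{Wh}+\tfrac{M-\mu}{q}\norm{h}_1^2 .
\]
Hence $\ip{h}{Wh}\ge-\nu\norm{h}_1^2$. This gives \eqref{eq:upper} and, with \eqref{eq:gap}, also \eqref{eq:lower}. The condition on $q$ ensures $\nu s\le\mu/2500$.
\end{proof}

\begin{corollary}[Gaussian designs]\label{cor:gauss}
There are absolute constants $C,c>0$ such that the following holds. Let $s\in[n]$, and let $A$ have independent centered Gaussian entries of variance $1/m$, with $m\ge Cs\log(en/s)$. With probability at least $1-2e^{-cm}$, simultaneously for all groups, weights, $y$ and $\lambda$ for which \eqref{eq:main} has a solution with $|\Ee^\star|\le s$, Algorithm~\ref{alg} with
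\[
\mu=\tfrac{2}{3\lambda},\qquad M=2\mu,\qquad\nu=\tfrac{\mu}{2500s},\qquad\eps=0
\]
selects only active groups and returns that solution after at most $C(1+\sigma)$ passes.
\end{corollary}

\begin{proof}
Let $q=2500s+1$. With the stated probability, $\frac23\norm{h}^2\le\norm{Ah}^2\le\frac43\norm{h}^2$ for all $q$-sparse $h$; this is the restricted isometry property of Gaussian matrices \cite{BDDW}. Apply Proposition~\ref{prop:cases}(c) and Theorem~\ref{thm:main} with $\kappa=2$.
\end{proof}

\begin{remark}[Complexity of the solvers]
The costs per iteration of the restricted Primal-Dual, ADMM and variable projection solvers are expressed in \cite[Section 5.4]{BPL} through the current dimension. Under Theorem~\ref{thm:main}, that dimension is at most $|\Ee^\star|$ throughout, and the iterations of these solvers require no passes.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

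Measuring a group by the cost of its deletion restores, for arbitrary overlaps, the properties that the block norm has in the separable case. Under restricted curvature, this gives a sieving scheme that never leaves the true support and terminates after a number of passes linear in the sparsity. The working set is the smallest possible, and the linear dependence is optimal. We have not determined the best dependence on $\kappa$, and the practical performance of the scheme remains to be tested.

\appendix

\section{Properties of the proximal operator}\label{app:prox}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
The value $R(z)$ depends only on $|z|$ and is nondecreasing in $|z|$. In particular, $\Pp$ commutes with sign changes.

(a) If $z_j$ is not between $0$ and $b_j$, projecting it onto that segment does not increase $R(z)$ and strictly decreases $\norm{z-b}$. This proves the first claim. It follows that $z=\Pp(P_Eb)$ is supported in $E$. On such vectors $\varphi_{P_Eb}=\varphi_b$, so $z$ is the constrained minimizer. The function $\theta\mapsto\varphi_b(\theta z)$ on $(0,\infty)$ is stationary at $\theta=1$. Hence $\norm{z}^2-\ip{b}{z}+\gamma R(z)=0$, which gives $\varphi_b(z)=-\frac12\norm{z}^2$.

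(b) For a group $G$, the numbers $\norm{(z\wedge z')_G}^2$ and $\norm{(z\vee z')_G}^2$ have the same sum as $\norm{z_G}^2$ and $\norm{z'_G}^2$, and they enclose both. Concavity of the square root gives
\[
\norm{(z\wedge z')_G}+\norm{(z\vee z')_G}\le\norm{z_G}+\norm{z'_G}.
\]
The remaining terms of $\varphi_b$ are separable and contribute equally to both sides.

(c) By sign symmetry we may assume $0\le b\le b'$. Let $z=\Pp(b)$ and $z'=\Pp(b')$, which are nonnegative. By (b),
\[
\varphi_b(z\wedge z')-\varphi_b(z)\le\varphi_b(z')-\varphi_b(z\vee z')
=\varphi_{b'}(z')-\varphi_{b'}(z\vee z')-\ip{b'-b}{(z\vee z')-z'}\le0 .
\]
The minimizer of $\varphi_b$ is unique, so $z\wedge z'=z$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $a>0$. Let $b^\tau$ be obtained from $b$ by soft thresholding the entries outside $T$ at level $\tau\ge0$, and let $z(\tau)=\prox_{aR}(b^\tau)$. The equation $\tau=15a\nu\norm{z(\tau)_{T^c}}_1$ has a unique root, and $\prox_{a\psi}(b)=z(\tau)$ at that root.
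\end{lemma}

\begin{proof}
Lemma~\ref{lem:prox} holds for any step in place of $\gamma$. By its part (c), the right-hand side of the equation is nonincreasing in $\tau$. It is also continuous and nonnegative, so there is a unique root. Let $p(z)=\norm{z_{T^c}}_1$. By part (a), a nonzero entry of $z=z(\tau)$ has the sign of the corresponding entry of $b^\tau$. Hence $b-b^\tau\in\tau\partial p(z)$. At the root,
\[
b-z=(b^\tau-z)+(b-b^\tau)\in a\partial R(z)+15a\nu\,p(z)\,\partial p(z)\subseteq a\partial\psi(z).\qedhere
\]
\end{proof}

\section{Proof of the contraction property}\label{app:contraction}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $f=\Phi-R$, and let $\ell_i$ be the linearization of $f$ at $\xi^i$. Put
\[
p_i=\norm{z^i_{T^c}}_1,\qquad p_\star=\norm{\xs_{T^c}}_1,\qquad e_i=\norm{z^i-\xs},\qquad
\Delta_i=z^{i+1}-z^i,\qquad g_i=\Phi(\bar z^i)-\Phi(\xs).
\]
Since $z^0$ is supported in $T$, we have $p_0=0$ and $p_\star^2\le se_0^2$. Also $e_0\le2\norm{v-\xs}$ by \eqref{eq:hard}. From $\alpha_i=\gamma i(i+1)/4$ we get $a_i^2/\alpha_{i+1}\le\gamma$ and $\alpha_N\ge N^2/(8M)\ge128/\mu$.

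Because $\bar z^{i+1}-\xi^i=a_i\Delta_i/\alpha_{i+1}$, convexity of $f$ and $R$ gives
\[
\alpha_{i+1}\Phi(\bar z^{i+1})\le\alpha_i\Phi(\bar z^i)+a_i\big(\ell_i(z^{i+1})+R(z^{i+1})\big)+\tfrac\gamma2\norm{\Delta_i}_Q^2 .
\]
We have $\norm{\Delta_i}_1\le\sqrt s\norm{\Delta_i}+p_i+p_{i+1}$ and $\gamma(M+3\nu s)\le1$. So \eqref{eq:upper} yields
\[
\tfrac\gamma2\norm{\Delta_i}_Q^2\le\tfrac12\norm{\Delta_i}^2+\tfrac{3\gamma\nu}{2}(p_i^2+p_{i+1}^2).
\]
The point $z^{i+1}$ minimizes the $1$-strongly convex function $a_i(\ell_i+\psi)+\frac12\norm{\cdot-z^i}^2$. Comparing with $\xs$ and using $\ell_i(\xs)\le f(\xs)$,
\[
a_i\big(\ell_i(z^{i+1})+\psi(z^{i+1})\big)+\tfrac12\norm{\Delta_i}^2
\le a_i\big(\Phi(\xs)+\tfrac{15\nu}{2}p_\star^2\big)+\tfrac12(e_i^2-e_{i+1}^2).
\]
These three inequalities combine to
\[
2(\alpha_{i+1}g_{i+1}-\alpha_ig_i)+15\nu a_ip_{i+1}^2\le15\nu a_ip_\star^2+e_i^2-e_{i+1}^2+3\gamma\nu(p_i^2+p_{i+1}^2).
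\]
Sum over $i<N$. Since $p_0=0$ and $\gamma\le2a_i$, the last terms add up to at most $12\nu\sum_ia_ip_{i+1}^2$. Moreover $\bar z^N=\alpha_N^{-1}\sum_ia_iz^{i+1}$, so $\bar p=\norm{\bar z^N_{T^c}}_1$ satisfies $\alpha_N\bar p^2\le\sum_ia_ip_{i+1}^2$ by Jensen's inequality. Dividing by $\alpha_N$, we obtain
\begin{equation}\label{eq:energy}
2g_N+3\nu\bar p^2\le15\nu p_\star^2+\tfrac{\mu}{128}e_0^2 .
\end{equation}

Let $u=\bar z^N-\xs$. If $\norm{u}\le\eps$, there is nothing to prove. Otherwise put $\theta=\min\{1,\varrho/\norm{u}\}$, so that \eqref{eq:lower} applies to $\theta u$. By convexity of $\Phi$ and $\norm{u}_1\le\sqrt s\norm{u}+\bar p+p_\star$,
\[
2g_N\ge\theta\big(\mu\norm{u}^2-\nu\norm{u}_1^2\big)\ge\theta(\mu-3\nu s)\norm{u}^2-3\nu(\bar p^2+p_\star^2).
\]
With \eqref{eq:energy} and $\nu s\le\mu/2500$, this gives
\[
\theta\norm{u}^2\le\frac{18/2500+1/128}{1-3/2500}\,e_0^2\le\frac{e_0^2}{64}\le\frac{\norm{v-\xs}^2}{16}.
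\]
If $\theta<1$, the left-hand side exceeds $\varrho^2$, which contradicts $\norm{v-\xs}\le\varrho$. Hence $\theta=1$ and $\norm{u}\le\frac14\norm{v-\xs}$.
\end{proof}

\section{Tightness of the number of passes}\label{app:lower}

Consider deterministic schemes that know $R$, $\lambda$ and $A^\top y$, may evaluate $\beta$ at arbitrary points, and receive for free the objective function of \eqref{eq:restricted} for each working set they form. They have no other access to $A$ and $y$. Algorithm~\ref{alg} is of this type. The following bound uses the resisting oracle technique of Nemirovski and Yudin \cite{NY}.

\begin{proposition}\label{prop:lower}
Let $\kappa>1$, $\sigma\ge2$ and $\Nn\ge2\sigma$. Suppose that on every problem with $\Nn$ groups, $\sigma$ of them active, and $Q$ of condition number at most $\kappa$, a scheme selects at most $\Nn-\sigma$ groups in total and forms a working set containing $\Ii^\star$. Then it makes at least $\sigma-1$ passes on some such problem with disjoint groups.
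\end{proposition}

\begin{proof}
Choose $\delta\in(0,\frac12)$ with $(1+2\delta)/(1-2\delta)\le\kappa$. Let $\Gamma$ be the $\sigma\times\sigma$ tridiagonal matrix with diagonal entries $1$ and neighboring entries $-\delta$. By the Neumann series, $\Gamma^{-1}$ has positive entries. So there is $w>0$ for which $\xi=\Gamma^{-1}(1-w,-w,\dots,-w)^\top$ is positive. Take $\lambda=1$ and $\Nn$ disjoint groups of size $\sigma$ and weight $w$. For unit vectors $u_1,\dots,u_\sigma$ supported in distinct groups, set
\[
Q=\Id-\delta\sum_{i<\sigma}(u_iu_{i+1}^\top+u_{i+1}u_i^\top),\qquad A=Q^{1/2},\qquad y=Q^{-1/2}u_1 .
\]
The condition number of $Q$ is at most $\kappa$. We have $\beta(x)=u_1-Qx$, and $\norm{y}^2=(\Gamma^{-1})_{11}$ does not depend on the $u_i$. The point $\xs=\sum_i\xi_iu_i$ satisfies $\beta(\xs)=w\sum_iu_i\in\partial R(\xs)$. It is therefore the solution, and it has $\sigma$ active groups.

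Fix $u_1$ and choose the other vectors while the scheme runs. When the $k$th pass is requested, with $k\le\sigma-2$, choose $u_{k+1}$ orthogonal to all $k$ query points, inside a group that has never been selected and carries no earlier $u_i$. This is possible as long as at most $\Nn-\sigma$ groups have been selected. All later vectors obey the same rule. Hence the answer to the $k$th pass depends only on $u_1,\dots,u_{k+1}$, and each restricted objective depends only on vectors already chosen.

Interrupt the run just before the scheme makes pass number $\sigma-1$ or exceeds $\Nn-\sigma$ selected groups. If neither ever happens, wait until it has made its last pass and its last new selection. Then choose the remaining vectors by the same rule. The resulting problem is consistent with all answers given. Exceeding $\Nn-\sigma$ groups contradicts the hypothesis. So does the case in which neither event happens, because the group of $u_\sigma$ is then never selected. Thus the scheme makes pass number $\sigma-1$.
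\end{proof}

\end{document}
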